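\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[top=1in, bottom=1.5in, left=1.2in, right=1.2in]{geometry}

\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{A Sharp Contraction Threshold for Real-Shift Preconditioners\\ for All-at-Once Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block $\alpha$-circulant preconditioner splits $\ell$ implicit diffusion steps into $\ell$ independent sub-problems, most of which have a complex shift. We ask whether another transform across the blocks could make every sub-problem real and positive definite. We consider all preconditioners that consist of a transform, one round of shifted solves, and a second transform, and we measure the factor $\eps$ by which one application contracts the Euclidean residual. The answer changes abruptly at $\eps=1/\sqrt2$. This value is attained for every $\ell$ with $\ell$ real solves and transforms of condition number at most $\sqrt2$. For any fixed smaller value, $\ell+s$ real shifts force the product of the norms of the transforms to be at least $\frac16\exp(c\ell/(s+1))$, where $c=c(\eps)>0$. For $s\le\ell$, a construction matches this exponent up to logarithmic factors. For $s=0$ and $\eps\le1/50$, the smallest possible product lies between $(14\eps)^{-(\ell-1)/2}$ and $(4/\eps)^{(\ell-1)/2}$, whereas complex shifts achieve $O(\sqrt\ell/\eps)$. The lower bounds hold for $\ell\ge4$ and for each symmetric diffusion matrix whose smallest eigenvalue lies in $[1,1+1/\ell]$ and whose largest is at least $25$.
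\end{abstract}

\section{Introduction}

In ocean data assimilation, the product of a covariance matrix with a vector is often computed by taking $\ell$ implicit steps of a diffusion equation. Every step requires a solve with one symmetric positive definite (SPD) matrix $A\in\mathbb R^{N\times N}$, with eigenvalues $\mu_1\ge\dots\ge\mu_N\ge1$. To work on the steps concurrently, they can be collected into a single system \cite{TGPW}:
\begin{equation}\label{eq:A}
\mathcal Ax=b,\qquad \mathcal A=I_\ell\otimes A-S\otimes I_N,\qquad
S=\begin{pmatrix}0\\1&0\\&\ddots&\ddots\\&&1&0\end{pmatrix}\in\mathbb R^{\ell\times\ell}.
\end{equation}

The block $\alpha$-circulant preconditioner $\mathcal P_\alpha$ \cite{LN,MPW} replaces $S$ by the diagonalizable matrix $C_\alpha=S+\alpha e_1e_\ell^\top$. Applying $\mathcal P_\alpha^{-1}$ then amounts to $\ell$ independent solves with $A-\lambda_jI_N$, where $\lambda_j^\ell=\alpha$. At most two of these shifts are real. Tabeart, G\"urol, Pearson and Weaver \cite{TGPW} develop two inner solvers to deal with the others. One extends Chebyshev semi-iteration to complex shifts. The other applies MINRES to a real system of twice the size, and needs real SPD solves at each of its iterations.

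Neither device would be needed if the shifts were real from the outset. We therefore study all approximate inverses of $\mathcal A$ of the form
\begin{equation}\label{eq:class}
\mathcal M=(V\otimes I_N)\,(I_n\otimes A-\Lambda\otimes I_N)^{-1}\,(W\otimes I_N),
\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_n),
\end{equation}
where $V\in\mathbb C^{\ell\times n}$, $W\in\mathbb C^{n\times\ell}$ and $\Re(\lambda_j)<\mu_N$. We call $K=\|V\|_2\|W\|_2$ the \emph{amplification factor}. When $W=V^{-1}$ it is the condition number of the eigenvector matrix, which is the usual measure of sensitivity to rounding errors and inexact solves. For $\mathcal P_\alpha^{-1}$ with $0<\alpha<1$ it equals $\alpha^{-(\ell-1)/\ell}$, the quantity plotted in \cite[Figure 2]{TGPW}.

Methods with real shifts have appeared before. Maday and R{\o}nquist \cite{MR} obtain distinct real shifts from unequal time steps. For geometrically growing steps, the rounding error bound in \cite{GHRT} grows like the $(\ell-1)$-th inverse power of the stretching parameter. Well-conditioned transforms with real shifts are used by Neum\"uller and Smears \cite{NS} for a symmetric reformulation of the implicit Euler method, and by Leveque et al.\ \cite{LBMP} for Runge--Kutta stages. These are preconditioners of fixed quality, with no parameter that drives the error to zero as $\alpha$ does. If complex eigenvalues are allowed, every $\ell\times\ell$ matrix of norm one is within $\eps$ of a matrix with eigenvector condition number $O(\ell^{3/2}/\eps)$ \cite{BKMS}. Recent lower bounds for linear systems \cite{DEM} count matrix--vector products and do not address conditioning. We know of no earlier lower bound that covers all preconditioners \eqref{eq:class} with real shifts.

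In this paper we show that a real-shift method with $\ell$ solves must give up either accuracy or conditioning as $\ell$ grows, and we locate the dividing line. Section \ref{sec:setting} defines the contraction factor of one application of $\mathcal M$. It also states the hypothesis of all our lower bounds, namely $\ell\ge4$, $\mu_N\le1+1/\ell$ and $\mu_1\ge25$. In Section \ref{sec:threshold} we construct a real preconditioner with contraction factor at most $1/\sqrt2$ and $K<1$. We then prove our main result: for any fixed smaller factor, $\ell+s$ real shifts make $K$ exponentially large in $\ell/(s+1)$. Section \ref{sec:small} treats $n=\ell$ and small contraction factors. It finds the exact power of $1/\eps$ that real shifts require, and shows that the shifts of $\mathcal P_\alpha$ are, in an asymptotic sense, the only well-conditioned choice. Section \ref{sec:extra} shows that the exponent $\ell/(s+1)$ is correct up to logarithmic factors for $s\le\ell$. Section \ref{sec:conclusions} contains our conclusions.

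\section{Preconditioning by independent shifted solves}\label{sec:setting}

This section reduces the problem to one about $\ell\times\ell$ matrices and records what $\mathcal P_\alpha$ achieves. We write $\mu-S$ for $\mu I_\ell-S$, and a norm without a subscript is Euclidean. Eigenvalues are counted with algebraic multiplicity, and logarithms are natural unless a base is shown.

\subsection{The contraction factor}

On an eigenvector of $A$ with eigenvalue $\mu$, the matrices $\mathcal M$ and $I-\mathcal A\mathcal M$ act as
\begin{equation*}
M(\mu)=V(\mu-\Lambda)^{-1}W\qquad\text{and}\qquad E(\mu)=I-(\mu-S)M(\mu).
\end{equation*}
For $p\in\{1,2\}$ we define the \emph{contraction factor}
\begin{equation*}
\eps_p=\max_{1\le k\le N}\|E(\mu_k)\|_p .
\end{equation*}
Since $A$ is orthogonally diagonalizable, $\eps_2=\|I-\mathcal A\mathcal M\|$. If $\eps_p<1$, then each $M(\mu_k)$ is invertible, so $n=\ell+s$ with $s\ge0$. We call $\mathcal M$ \emph{real} if $V$, $W$ and $\Lambda$ are all real. The new preconditioners constructed below are real and do not depend on $A$. Our lower bounds allow $V$ and $W$ to be complex, and allow all three matrices to depend on $A$.

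The following calculation provides the benchmark.

\begin{lem}\label{lem:alpha}
Let $0<|\alpha|<1$, $\mu\ge1$ and $E_\alpha(\mu)=I-(\mu-S)(\mu-C_\alpha)^{-1}$. Then
\[
\|E_\alpha(\mu)\|_1\le\frac{|\alpha|}{1-|\alpha|},\qquad
\|E_\alpha(\mu)\|_2\le\frac{|\alpha|\sqrt\ell}{1-|\alpha|}.
\]
\end{lem}
\begin{proof}
The vector $y=(1,\mu,\dots,\mu^{\ell-1})^\top$ satisfies $y^\top(\mu-C_\alpha)=(\mu^\ell-\alpha)e_\ell^\top$. Hence
\[
E_\alpha(\mu)=-\alpha e_1e_\ell^\top(\mu-C_\alpha)^{-1}=-\frac{\alpha}{\mu^\ell-\alpha}\,e_1y^\top .
\]
This matrix has one non-zero row, whose entries have modulus at most $|\alpha|/(1-|\alpha|)$.
\end{proof}

Complex shifts therefore give $\eps_1\le\eps$ with $K\le1+1/\eps$, and $\eps_2\le\eps$ with $K\le1+\sqrt\ell/\eps$.

\begin{rem}
Eigenvalues alone cannot serve as the measure of quality here. The choice $V=W=I$, $\Lambda=0$ gives $E(\mu)=S/\mu$, so every eigenvalue of $\mathcal A\mathcal M$ equals one. Nevertheless $\|E(1)^k\|=1$ for all $k<\ell$.
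\end{rem}

\subsection{Spectral assumption}

Our lower bounds use only the two extreme eigenvalues of $A$.

\begin{ass}\label{ass}
$\ell\ge4$, $\;1\le\mu_N\le1+1/\ell$ and $\mu_1\ge25$.
\end{ass}

No-flux boundary conditions give $\mu_N=1$, and the condition on $\mu_1$ holds on all sufficiently fine grids. Appendix \ref{sec:app} verifies Assumption \ref{ass} for the Dirichlet test problem of \cite{TGPW}.

\section{The threshold $1/\sqrt2$}\label{sec:threshold}

In Section \ref{sec:polar} we reach the contraction factor $1/\sqrt2$ in real arithmetic. Section \ref{sec:nonreal} shows that any fixed smaller factor produces an auxiliary matrix with many non-real eigenvalues. Section \ref{sec:main} turns these eigenvalues into a lower bound on $K$.

\subsection{A well-conditioned real preconditioner}\label{sec:polar}

Let $D=I-S$, and let $D=QH$ be its polar decomposition, with $Q$ orthogonal and $H$ SPD. Taking shifts from singular values is the idea behind \cite{LBMP,NS}. The additional factor $I+Q$ below plays the part of the rotation in the PMHSS iteration for complex symmetric systems, for which the same constant is known \cite{BBC}.

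\begin{thm}\label{thm:polar}
For every $\ell$, the function
\[
M(\mu)=(\mu-1+H)^{-1}(I+Q)^{-1}
\]
defines a real preconditioner \eqref{eq:class} with $n=\ell$, for which $\eps_2\le1/\sqrt2$ whenever $\mu_N\ge1$. Here $V$ is orthogonal, $W$ has condition number at most $\sqrt2$, and $K\le1/\sqrt2$.
\end{thm}
\begin{proof}
Since $\|S\|\le1$, we have $\Re(v^*Dv)\ge0$ for all $v$. If $Qv=\omega v$ with $v\ne0$, then $v^*Q=\omega v^*$ and so $v^*Dv=\omega\,v^*Hv$. Thus $\Re(\omega)\ge0$. It follows that $\|I-Q\|\le\sqrt2$, and that the singular values of $I+Q$ lie in $[\sqrt2,2]$. Write $I-H=V\Lambda V^\top$ with $V$ orthogonal, and put $W=V^\top(I+Q)^{-1}$. Then $\lambda_j<1$, and the claims about $V$, $W$ and $K$ follow.

Now let $\theta=\mu-1\ge0$. Given a vector $r$, put
\[
v=M(\mu)r,\qquad y=(\theta+D)v,\qquad z=(\theta Q+H)v .
\]
Then $r=(I+Q)(\theta+H)v=y+z$ and $E(\mu)r=z$. Moreover $y-z=(I-Q)(\theta-H)v$, so
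\[
\|y-z\|^2\le2\|(\theta-H)v\|^2\le2\big(\theta^2\|v\|^2+\|Dv\|^2\big)\le2\|y\|^2 .
\]
The parallelogram law gives $\|r\|^2=2\|y\|^2+2\|z\|^2-\|y-z\|^2\ge2\|z\|^2$.
\end{proof}

With this preconditioner, $k$ steps of Richardson iteration or right-preconditioned GMRES multiply the residual norm by at most $2^{-k/2}$. The bound is independent of $\ell$ and of the grid.

\subsection{Non-real eigenvalues below the threshold}\label{sec:nonreal}

Put $\Delta=\mu_1-\mu_N$ and define
\begin{equation}\label{eq:tau}
\tau(\lambda)=\Delta\,\frac{\mu_N-\lambda}{\mu_1-\lambda}
=\Delta-\frac{\Delta^2}{\mu_1-\lambda}
=(\mu_N-\lambda)-\frac{(\mu_N-\lambda)^2}{\mu_1-\lambda}.
\end{equation}
We first replace $\tau(S)$ by a normal matrix whose small eigenvalues are almost imaginary.

\begin{lem}\label{lem:normal}
Let Assumption \ref{ass} hold and let $0<\gamma<1$. There is a normal matrix $T$ with $\rank(T-\tau(S))\le6/\gamma$ whose eigenvalues $\tau_j$, $-\ell/2<j\le\ell/2$, satisfy
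\begin{equation}\label{eq:T1}
0<|\tau_j|\le\tfrac52,\qquad |\Re(\tau_j)|\le\tfrac\gamma4|\tau_j|+|\tau_j|^2,
\end{equation}
and
\begin{equation}\label{eq:T2}
3|j|/\ell\le|\tau_j|\le9|j|/\ell\qquad\text{if }|j|\ge2/\gamma .
\end{equation}
\end{lem}
\begin{proof}
The cyclic shift $C_1$ is unitary, with eigenvalues $\omega_j=\exp(2\pi ij/\ell)$. By the second expression in \eqref{eq:tau}, $\tau(C_1)-\tau(S)$ has rank at most one. Let $T$ have the same orthonormal eigenvectors as $C_1$, with $\tau_j=1$ for $|j|<2/\gamma$ and $\tau_j=\tau(\omega_j)$ otherwise. Then $\rank(T-\tau(S))\le4/\gamma+2\le6/\gamma$, and the value $1$ satisfies \eqref{eq:T1}.

Let $|j|\ge2/\gamma$ and $w=\mu_N-\omega_j$. We have
\[
4|j|/\ell\le|1-\omega_j|\le|w|\le\min\{9/4,\ (1+2\pi|j|)/\ell\}.
\]
The third expression in \eqref{eq:tau} gives $|\tau_j-w|\le|w|^2/24\le|w|/10$. This proves \eqref{eq:T2} and the first part of \eqref{eq:T1}. Finally, $0\le\Re(w)=\mu_N-1+\frac12|1-\omega_j|^2\le1/\ell+\frac12|w|^2$. Hence $|\Re(\tau_j)|\le1/\ell+|\tau_j|^2$, and $1/\ell\le\gamma|\tau_j|/6$ by \eqref{eq:T2}.
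\end{proof}

The next result is where the constant $1/\sqrt2$ enters. Two perturbations of the identity, each of norm less than $1/\sqrt2$, together turn a vector by less than a right angle. They therefore cannot move the small eigenvalues of $T$ onto the real axis. The harder point is that many eigenvalues remain small. Estimates of this kind for operators confined to a sector are classical (see e.g.\ \cite{AM}), but we give a direct proof. It uses Harnack's inequality \cite[Section 1.3]{Ransford}: if $F$ is positive and harmonic in $|u|<u_0$, where $u_0>1$, then $F(1)\ge\frac{u_0-1}{u_0+1}F(0)$.

\begin{prop}\label{prop:nonreal}
Let $0<\eps<1/\sqrt2$. There are constants $\beta\in(0,1)$, $r_0\ge1$ and $\ell_0$, depending only on $\eps$, with the following property. Let Assumption \ref{ass} hold with $\ell\ge\ell_0$, and let $E_+,E_-\in\mathbb C^{\ell\times\ell}$ have norm at most $\eps$. Then there is a matrix $X$ such that
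\[
\|X\|\le15,\qquad \rank\big(X-(I-E_+)(I-E_-)^{-1}\tau(S)\big)\le r_0,
\]
and at least $2\beta\ell$ eigenvalues $t$ of $X$ satisfy $|\Im(t)|\ge\beta$.
\end{prop}
\begin{proof}
Put $\eps'=\frac12(\eps+1/\sqrt2)$, $\gamma=1-2\eps'^2$, $u_0=\eps'/\eps$ and $t_1=\gamma/24$. Take $T$ from Lemma \ref{lem:normal}. For complex $u$ with $|u|<u_0$, define
\[
J(u)=(I-uE_+)(I-uE_-)^{-1}.
\]
Both $J(u)$ and its inverse have norm at most $(1+\eps')/(1-\eps')<6$. We take $X=J(1)T$ and $r_0=6/\gamma$. It remains to count eigenvalues.

\emph{Location of the eigenvalues.}
Regard $\mathbb C^\ell$ as a real Euclidean space. For $y\ne0$, each vector $(I-uE_\pm)y$ makes an angle of at most $\arcsin\eps'$ with $y$. Since $\cos(2\arcsin\eps')=\gamma$, it follows that
\begin{equation}\label{eq:accretive}
\Re(w^*J(u)w)\ge\gamma\,\|w\|\,\|J(u)w\|\qquad\text{for all }w .
\end{equation}
Suppose that $J(u)Tv=tv$ with $\|v\|=1$, and put $w=Tv$. Then $0<\|w\|\le6|t|$. Expanding $v$ in the eigenvectors of $T$ and using \eqref{eq:T1}, we find $|\Re(w^*v)|\le\frac\gamma4\|w\|+\|w\|^2$. By \eqref{eq:accretive},
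\[
\gamma|t|\,\|w\|\le\Re(t\,w^*v)\le|t|\,\|w\|\big(\tfrac\gamma4+6|t|\big)+|\Im(t)|\,\|w\| .
\]
Thus $|\Im(t)|\ge(\frac34\gamma-6|t|)|t|$. Consequently every eigenvalue $z$ of $J(u)T/t_1$ satisfies
\begin{equation}\label{eq:sector}
|z|>1\qquad\text{or}\qquad|\Im(z)|\ge\tfrac\gamma2|z|>0 .
\end{equation}
In particular, $z\notin[-1,1]$.

\emph{A positive harmonic function.}
For $0<\delta<1/6$ and $z\notin[-1,1]$, let
\[
\varphi(z)=\frac{\sqrt{z^2-1}}{z-\delta},\qquad h(z)=\Re(\varphi(z)),
\]
where the branch is chosen so that $\varphi(\infty)=1$. The principal root $\xi=\sqrt{(z-1)/(z+1)}$ has positive real part, and $1/\varphi=\frac{1+\delta}2\xi+\frac{1-\delta}2\xi^{-1}$. Hence $h>0$.

If $|z|>1$, then $|\varphi(z)|\le3$. If $|z|\le1$ and \eqref{eq:sector} holds, then $\varphi(z)=\pm i\sqrt{1-z^2}/(z-\delta)$, with the sign of $\Im(z)$. Since $|\sqrt{1-z^2}-1|\le|z|^2$, in this case
\[
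\left|h(z)-\frac{|\Im(z)|}{|z-\delta|^2}\right|\le\frac{|z|^2}{|\Im(z)|}\le\frac2\gamma,
\qquad\text{and also}\qquad |z-\delta|\ge\frac{\gamma\delta}2 .
\]
For points that satisfy \eqref{eq:sector}, we conclude that
\begin{align}
h(z)&\le\frac6\gamma&&\text{if }|z|<\delta^2\text{ or }|z|>1,\label{eq:h1}\\
h(z)&\le\frac4{\gamma\delta}&&\text{if }\delta^2\le|z|\le1,\label{eq:h2}\\
h(z)&\ge\frac\gamma{8|z|}-\frac2\gamma&&\text{if }\delta\le|z|\le1.\label{eq:h3}
\end{align}

\emph{Counting.}
Let $F(u)=\Re\big(\tr\varphi(J(u)T/t_1)\big)$, which is the sum of $h$ over the eigenvalues of $J(u)T/t_1$. These eigenvalues stay in the domain of $\varphi$, so the trace is analytic in $u$. Thus $F$ is positive and harmonic in $|u|<u_0$.

Suppose that $\ell\ge\ell_0:=6/(\gamma\delta t_1)$, and consider the integers $j$ with $\delta t_1\ell/3\le j\le t_1\ell/9$. They satisfy $j\ge2/\gamma$, so $\delta\le|\tau_j|/t_1\le1$ by \eqref{eq:T2}. The sum of their reciprocals is at least $\log(1/(6\delta))$. By \eqref{eq:T2}, \eqref{eq:h3} and the positivity of the remaining terms,
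\[
F(0)\ge\ell\left(\frac{\gamma t_1}{72}\log\frac1{6\delta}-\frac2\gamma\right).
\]
By Harnack's inequality we can now fix $\delta$, depending only on $\eps$, so that $F(1)\ge7\ell/\gamma$. The eigenvalues covered by \eqref{eq:h1} contribute at most $6\ell/\gamma$ to $F(1)$. By \eqref{eq:h2}, at least $\delta\ell/4$ eigenvalues of $X/t_1$ must therefore lie in $\delta^2\le|z|\le1$. They satisfy $|\Im(z)|\ge\gamma\delta^2/2$ by \eqref{eq:sector}. The result follows with $\beta=\min\{\delta/8,\ \gamma\delta^2t_1/2\}$.
\end{proof}

\subsection{Lower bound on the amplification factor}\label{sec:main}

We can now prove the main result, which also allows a small proportion of complex shifts. The proof uses Weyl's inequality \cite[Section 3.3]{HJ}: the product of the moduli of any $m$ eigenvalues of a matrix is at most the product of its $m$ largest singular values.

\begin{thm}\label{thm:main}
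For every $0<\eps<1/\sqrt2$ there is a constant $c>0$, depending only on $\eps$, such that the following holds. Let Assumption \ref{ass} hold, and let $\mathcal M$ have the form \eqref{eq:class} with $n=\ell+s$ and $\eps_2\le\eps$. If at most $c\ell$ of the shifts satisfy $|\Im(\lambda_j)|>c$, and in particular if all shifts are real, then
\begin{equation}\label{eq:main}
K\ge\frac16\exp\left(\frac{c\,\ell}{s+1}\right).
\end{equation}
\end{thm}
\begin{proof}
Put $E_+=E(\mu_1)$, $E_-=E(\mu_N)$, $J=(I-E_+)(I-E_-)^{-1}$ and
\[
\widehat V=(\mu_1-S)V,\qquad \widehat W=(\mu_1-\Lambda)^{-1}W(I-E_+)^{-1},\qquad \Sigma=\tau(\Lambda).
\]
Then $\widehat V\widehat W=I$. Since $|\mu_1-\lambda_j|\ge\Delta$, we have
\begin{equation}\label{eq:4K}
1\le\|\widehat V\|\,\|\widehat W\|\le\frac{(\mu_1+1)K}{\Delta(1-\eps)}\le4K .
\end{equation}
The second expression in \eqref{eq:tau} also gives $|\Im(\tau(\lambda_j))|\le|\Im(\lambda_j)|$.

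Take $\beta$, $r_0$ and $\ell_0$ from Proposition \ref{prop:nonreal}, and set
\[
\eta=\tfrac12\log(1+\beta/18),\qquad c=\min\left\{\frac{\eta^2\beta}{20r_0},\ \frac1{3\ell_0}\right\}.
\]
If $\ell<\ell_0$, then \eqref{eq:main} follows from $K\ge1/4$. So let $\ell\ge\ell_0$, and let $X$ be the matrix of Proposition \ref{prop:nonreal}.

The $n\times\ell$ matrix $Z=(\mu_N-\Lambda)^{-1}W$ has rank $\ell$, because $VZ=M(\mu_N)$ is invertible. The first expression in \eqref{eq:tau} gives
\[
J\tau(S)\widehat VZ=\Delta J(I-E_-)=\Delta(I-E_+)=\widehat V\Sigma Z .
\]
Hence $J\tau(S)\widehat V-\widehat V\Sigma$ has rank at most $n-\ell=s$, and
\begin{equation}\label{eq:intertwine}
\rank(X\widehat V-\widehat V\Sigma)\le r:=s+r_0 .
\end{equation}

At least $m=\lceil\beta\ell\rceil$ eigenvalues of $X$ lie in one of the half-planes $\pm\Im(t)\ge\beta$. We treat the upper one; for the lower one, replace $i$ by $-i$ below. Choose $\rho\in[30,31]$ such that $\rho+i\Sigma$ is invertible, and let
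\[
g(t)=\frac{\rho-it}{\rho+it},\qquad\text{so that}\qquad |g(t)|^2=1+\frac{4\rho\,\Im(t)}{|\rho+it|^2}.
\]
As $\|X\|\le15$, we have $\|g(X)\|\le3$, and $|g(t)|\ge e^\eta$ at each of the $m$ eigenvalues. On the other hand, $|\Im(t)|\le c$ implies $|g(t)|\le\sqrt{1+c}\le e^{\eta/4}$.

By \eqref{eq:intertwine}, the matrix
\[
g(X)\widehat V-\widehat Vg(\Sigma)=2i\rho\,(\rho+iX)^{-1}(\widehat V\Sigma-X\widehat V)(\rho+i\Sigma)^{-1}
\]
has rank at most $r$. Telescoping, and multiplying on the right by $\widehat W$, we obtain
\[
\rank\big(g(X)^k-\widehat Vg(\Sigma)^k\widehat W\big)\le kr,\qquad k=0,1,2,\dots
\]
All but at most $c\ell$ diagonal entries of $g(\Sigma)^k$ have modulus at most $e^{\eta k/4}$. By \eqref{eq:4K}, at most $kr+c\ell$ singular values of $g(X)^k$ therefore exceed $4Ke^{\eta k/4}$. None exceeds $3^k$, and both of these bounds are at least one. Weyl's inequality gives
\[
e^{\eta km}\le3^{k(kr+c\ell)}\big(4Ke^{\eta k/4}\big)^m .
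\]
Take $k=\lfloor\eta m/(5r)\rfloor$. Since $c\ell\le\eta m/5$, we have $(kr+c\ell)\log3\le\eta m/2$. Using $r\le r_0(s+1)$, we arrive at
\[
\log(4K)\ge\frac{\eta k}4\ge\frac{\eta^2\beta\,\ell}{20r_0(s+1)}-\frac14 ,
\]
which implies \eqref{eq:main}.
\end{proof}

Theorems \ref{thm:polar} and \ref{thm:main} have the following consequences under Assumption \ref{ass}.
\begin{itemize}
\item With $\ell$ real shifts and a fixed target $\eps$, the smallest possible $K$ is bounded if $\eps\ge1/\sqrt2$ and grows exponentially with $\ell$ if $\eps<1/\sqrt2$.
\item Adding $o(\ell/\log\ell)$ further real shifts does not restore polynomial growth of $K$ below the threshold.
\item Below the threshold, a method with $\ell$ solves and subexponential $K$ has, for large $\ell$, a fixed proportion of shifts at a fixed distance from the real axis. Such a method still needs inner solvers for complex shifts, like those of \cite{TGPW}.
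\end{itemize}
The constant $c$ produced by the proof is very small, so Theorem \ref{thm:main} is informative only for large $\ell$. The next section gives explicit bounds for small contraction factors.

\section{Small contraction factors with one solve per block}\label{sec:small}

Throughout this section $n=\ell$. The results hold for both $p=1$ and $p=2$. They therefore cover the norm in which $\mathcal P_\alpha$ contracts independently of $\ell$.

\subsection{The optimal amplification factor for real shifts}

We begin by showing that the shifts are the eigenvalues of a matrix close to $S$, and that their product cannot be small unless $K$ is large.

\begin{lem}\label{lem:product}
Let Assumption \ref{ass} hold, and let $\mathcal M$ have the form \eqref{eq:class} with $n=\ell$ and $\eps_p\le\eps\le1/50$, where $p\in\{1,2\}$. Order the shifts so that $|\lambda_1|\ge\dots\ge|\lambda_\ell|$, and put $Y=V\Lambda V^{-1}$ and $\delta=5.1\,\eps$. Then
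\[
\|Y-S\|_p\le\delta\qquad\text{and}\qquad K\,|\lambda_1\cdots\lambda_{\ell-1}|\ge0.975\,(1-\delta)^{\ell-1}.
\]
\end{lem}
\begin{proof}
The matrices $V$ and $W$ are invertible because $M(\mu_N)$ is. From $(\mu-Y)M(\mu)=VW$ we get
\begin{equation}\label{eq:YS}
(Y-S)M(\mu)=I-E(\mu)-VW .
\end{equation}
With $B=M(\mu_N)-M(\mu_1)$, this gives $(Y-S)B=E(\mu_1)-E(\mu_N)$. We have $\|\mu_N-S\|_p\le9/4$ and $\|M(\mu_1)\|_p\le(1+\eps)/24\le0.0425$. Hence
\[
(\mu_N-S)B=I-E(\mu_N)-(\mu_N-S)M(\mu_1)
\]
is within $0.116$ of the identity. It follows that $\|B^{-1}\|_p\le2.55$ and $\|Y-S\|_p\le\delta$. Taking $\mu=\mu_1$ in \eqref{eq:YS} now yields $\|I-VW\|_p\le0.025$.

Deleting the first row and last column of $S$ leaves $I_{\ell-1}$. The corresponding submatrix of $Y$ therefore has all its eigenvalues within $\delta$ of $1$, so
\[
|e_\ell^\top\adj(Y)e_1|\ge(1-\delta)^{\ell-1}.
\]
On the other hand, $\adj(Y)=V\adj(\Lambda)W(VW)^{-1}$. Here $\|\adj(\Lambda)\|=|\lambda_1\cdots\lambda_{\ell-1}|$, and $\|(VW)^{-1}e_1\|_2\le\|(VW)^{-1}e_1\|_p\le1/0.975$. This proves the second claim.
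\end{proof}

Since $\tr S^2=0$, the squares of the shifts must have a small sum. Complex shifts can achieve this by cancellation, but real shifts must themselves be small. This gives the lower bound in the next theorem. The matching example adds a small second difference in time, which is a discrete form of elliptic regularization. The diagonal scaling that symmetrizes it is standard; see e.g.\ \cite{RT}.

\begin{thm}\label{thm:sharp}
Let $p\in\{1,2\}$.
\begin{enumerate}
\item[(a)] Let Assumption \ref{ass} hold and let $0<\eps\le1/50$. Every preconditioner \eqref{eq:class} with $n=\ell$ real shifts and $\eps_p\le\eps$ has $K\ge(14\eps)^{-(\ell-1)/2}$.
\item[(b)] For every $\ell$ and $0<\eps<1$ there is a real preconditioner with $n=\ell$ and $K=(4/\eps)^{(\ell-1)/2}$ for which $\eps_p\le\eps$ whenever $\mu_N\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) In the notation of Lemma \ref{lem:product}, $\tr(S(Y-S))$ is a sum of $\ell-1$ entries of $Y-S$, each of modulus at most $\delta\le0.102$. Hence
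\[
\sum_{j=1}^\ell\lambda_j^2=2\tr\big(S(Y-S)\big)+\tr\big((Y-S)^2\big)\le2(\ell-1)\delta+\ell\delta^2\le10.9\,(\ell-1)\,\eps .
\]
The shifts are real, so the arithmetic--geometric mean inequality gives $|\lambda_1\cdots\lambda_{\ell-1}|\le(10.9\,\eps)^{(\ell-1)/2}$. Since $(1-\delta)^2\ge0.806$ and $\ell\ge4$, Lemma \ref{lem:product} yields
\[
K\ge0.975\,(13.6\,\eps)^{-(\ell-1)/2}\ge(14\eps)^{-(\ell-1)/2}.
\]

(b) Put $\eta=\eps/4$, $\widetilde D=(I-\eta S^\top)D$ and $M(\mu)=(\mu-1+\widetilde D)^{-1}$. With $\Gamma=\diag(1,\eta^{1/2},\dots,\eta^{(\ell-1)/2})$, the matrix
\[
\Gamma\widetilde D\,\Gamma^{-1}=(I-\sqrt\eta\,S)^\top(I-\sqrt\eta\,S)
\]
is SPD. Write it as $U(I-\Lambda)U^\top$ with $U$ orthogonal, and take $V=\Gamma^{-1}U$ and $W=U^\top\Gamma$. Then $\lambda_j<1$ and $K=\eta^{-(\ell-1)/2}$. Moreover,
\[
(\mu-S)M(\mu)=\big(I-\eta S^\top D(\mu-S)^{-1}\big)^{-1}.
\]
For $\mu\ge1$, the matrix $D(\mu-S)^{-1}=I-(\mu-1)(\mu-S)^{-1}$ has $p$-norm at most $2$. Hence $\|E(\mu)\|_p\le2\eta/(1-2\eta)\le\eps$.
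\end{proof}

Table \ref{tab} evaluates these bounds for three values of $\ell$ used in \cite{TGPW}. Already for $\ell=10$, no choice of ten real shifts reaches a contraction factor of $10^{-6}$ with $K<10^{21}$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|ccc}
&$\mathcal P_\alpha$&\multicolumn{3}{c}{Best choice of $\ell$ real shifts}\\
$\eps$&any $\ell$&$\ell=10$&$\ell=20$&$\ell=50$\\\hline
$10^{-2}$&$\le2.1$&$[3.8,\ 11.8]$&$[8.1,\ 24.8]$&$[20.9,\ 63.8]$\\
$10^{-6}$&$\le6.1$&$[21.8,\ 29.8]$&$[46.1,\ 62.8]$&$[118.9,\ 161.8]$
\end{tabular}
\caption{Bounds on the value of $\log_{10}K$ needed for $\eps_1\le\eps$ under Assumption \ref{ass}. The entries are evaluations of Lemma \ref{lem:alpha} and Theorem \ref{thm:sharp}, not measurements.}
\label{tab}
\end{table}

\subsection{Distribution of the shifts}

Lemma \ref{lem:product} also applies to complex shifts. Small random perturbations of a Jordan block are known to place most eigenvalues near a circle \cite{DH}. The next result shows that accuracy and subexponential conditioning together force the shifts to be distributed like the roots of unity.

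\begin{cor}\label{cor:circle}
Consider a sequence of matrices satisfying Assumption \ref{ass}, with $\ell\to\infty$, and preconditioners \eqref{eq:class} with $n=\ell$. Suppose that $\eps_p\to0$ for some $p\in\{1,2\}$, and that $\log K=o(\ell)$. Then the normalized counting measures of the shifts converge weakly to the uniform measure on the unit circle.
\end{cor}
\begin{proof}
Apply Lemma \ref{lem:product} with $\delta\to0$. It gives $|\lambda_j|\le1+\delta$ for all $j$, and
\[
0\le\frac1\ell\sum_{j=1}^{\ell-1}\log\frac{1+\delta}{|\lambda_j|}\le\log\frac{1+\delta}{1-\delta}+\frac{\log(K/0.975)}\ell\longrightarrow0 .
\]
The terms of the sum are non-negative, so every weak limit is a probability measure on the unit circle. For fixed $k\ge1$ we have $\tr S^k=0$, and thus $\ell^{-1}|\sum_j\lambda_j^k|\le\|Y^k-S^k\|_p\le(1+\delta)^k-1\to0$. All Fourier coefficients of the limit with non-zero index therefore vanish.
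\end{proof}

\section{Reducing the amplification via additional solves}\label{sec:extra}

Theorem \ref{thm:main} leaves open the possibility that $s$ additional solves divide $\log K$ by about $s$. We now show that they do, up to logarithmic factors. We split the roots of $\zeta^\ell=\alpha$ into groups, and replace each group by a slightly larger set of real shifts. Within a group, the right-hand sides are merged by Lagrange interpolation, an idea used for multi-shift solvers by Osborn \cite{Osborn}. The additional shifts are spaced geometrically, as in Newman's construction \cite{Newman}.

\begin{thm}\label{thm:extra}
There is an absolute constant $C$ such that the following holds. For all $\ell\ge4$, $0\le s\le\ell$ and $0<\eps<1$, there is a real preconditioner \eqref{eq:class} with $n\le\ell+s$ for which $\eps_2\le\eps$ whenever $\mu_N\ge1$, and
\[
\log K\le C\,\frac{\ell}{s+1}\,\log^3\frac\ell\eps .
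\]
\end{thm}
\begin{proof}
Put $L=\log(\ell/\eps)$, $q=\lceil c_0L\rceil$ and $d=q\lceil\log_2(4\ell)\rceil$, where $c_0\ge4$ is an absolute constant fixed below. Thus $d=O(L^2)$. If $s<d+2$, the claim follows from Theorem \ref{thm:sharp}(b), which gives $\log K\le\ell L$. So assume that $s\ge d+2$; in particular $q\le\ell$. Set
\[
G=\left\lfloor\frac s{d+2}\right\rfloor,\qquad m=\left\lceil\frac\ell{2G}\right\rceil,\qquad\ell'=2Gm .
\]
Then $\ell\le\ell'<\ell+2G\le2\ell$ and $m\le2(d+2)\ell/s$. It suffices to construct $M(\mu)$ for $\ell'$ blocks. Indeed, $\mu-S$ is lower triangular, so passing to the leading $\ell\times\ell$ submatrix of $M(\mu)$ increases neither $\|E(\mu)\|$ nor $K$.

\emph{The groups.}
Let $\alpha=-\eps/(8\ell)$, and let $C_\alpha$ have order $\ell'$. Its eigenvalues are the roots of $\zeta^{\ell'}=\alpha$. Since $\ell'\ge q\ge\log_2(1/|\alpha|)$, they satisfy $\frac12\le|\zeta|<1$. Since $\ell'$ is even and $\alpha<0$, they also satisfy $|\Im(\zeta)|\ge1/\ell'$. The right and left eigenvectors
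\[
x_\zeta=\frac1{\ell'}(1,\zeta^{-1},\dots,\zeta^{1-\ell'})^\top,\qquad y_\zeta=(1,\zeta,\dots,\zeta^{\ell'-1})^\top
\]
obey $y_\zeta^\top x_{\zeta'}=\delta_{\zeta\zeta'}$ and $\|x_\zeta\|\,\|y_{\zeta'}\|\le1/|\alpha|$.

The roots of $\xi^{2G}=\alpha$ form $G$ conjugate pairs. Each pair defines a group $\mathcal G$ of $2m$ eigenvalues, namely the zeros of the real polynomial $\chi_{\mathcal G}(\mu)=(\mu^m-\xi)(\mu^m-\overline\xi)$. For $\zeta\in\mathcal G$,
\begin{equation}\label{eq:chi}
|\chi_{\mathcal G}'(\zeta)|=m|\zeta|^{m-1}|\xi-\overline\xi|\ge|\zeta|^{2m}/G\ge|\alpha|/\ell .
\end{equation}

\emph{The real shifts.}
Let $a_k=2^{1-k/q}$ for $k=1,\dots,d$. With $w=\sqrt{1-\mu}$, define
\[
\Phi(\mu)=\frac12\left(\prod_{k=1}^d\frac{a_k+w}{a_k-w}+\prod_{k=1}^d\frac{a_k-w}{a_k+w}\right)
=\frac{\prod_k(a_k+w)^2+\prod_k(a_k-w)^2}{2\prod_k(\mu-1+a_k^2)} .
\]
This expression is even in $w$, so $\Phi$ is a real rational function of $\mu$, bounded at infinity. For $\mu\ge1$ the number $w$ is imaginary, and $|\Phi(\mu)|\le1$.

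At an eigenvalue $\mu=\zeta$, the principal root satisfies $|\arg w|\le\pi/4$ and $1/\ell\le|w|\le\sqrt2$. Every factor $(a_k+w)/(a_k-w)$ then has modulus at least one. At least $q$ of the $a_k$ lie in $[|w|/2,|w|]$, and for these the modulus is at least $\sqrt3$. Hence $|\Phi(\zeta)|\ge\frac12(3^{q/2}-1)\ge3^{q/2-1}$.

Now put $\Psi(\mu)=\Phi(\mu)/\prod_{k=1}^{2m}(\mu+k\ell^{-4})$. The product is at least $\mu^{2m}$ for $\mu\ge1$, and has modulus at most $3$ at each $\zeta$. Therefore
\begin{equation}\label{eq:Psi}
|\chi_{\mathcal G}(\mu)\Psi(\mu)|\le4\quad(\mu\ge1),\qquad|\Psi(\zeta)|\ge3^{q/2-2}.
\end{equation}
The poles of $\Psi$ are among the $d+2m$ points $1-a_k^2$ and $-k\ell^{-4}$. These lie in $(-3,1)$. Since $q\le\ell$ and $a_d\ge1/(4\ell)$, they are at least $\ell^{-5}$ apart.

\emph{The preconditioner.}
For $\zeta\in\mathcal G$ let
\[
f_\zeta(\mu)=\frac{\chi_{\mathcal G}(\mu)\Psi(\mu)}{(\mu-\zeta)\,\chi_{\mathcal G}'(\zeta)\Psi(\zeta)} .
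\]
This function equals $1$ at $\zeta$ and vanishes at the other points of $\mathcal G$. Define
\[
R_{\mathcal G}(\mu)=\Big(\sum_{\zeta\in\mathcal G}x_\zeta\Big)\Big(\sum_{\zeta\in\mathcal G}f_\zeta(\mu)\,y_\zeta\Big)^{\!\top},\qquad
R=\sum_{\mathcal G}R_{\mathcal G},\qquad M(\mu)=(\mu-C_\alpha)^{-1}(I-R(\mu)).
\]
For each eigenvalue $\zeta$ we have $y_\zeta^\top R(\zeta)=y_\zeta^\top$, so $M$ has no pole at $\zeta$. As $M$ also vanishes at infinity, its partial fraction expansion is
\begin{equation}\label{eq:partial}
M(\mu)=-\sum_{\mathcal G}\sum_\lambda\frac{(\lambda-C_\alpha)^{-1}\Res_\lambda R_{\mathcal G}}{\mu-\lambda},
\end{equation}
where $\lambda$ runs over the poles of $\Psi$. Each numerator has rank at most one. It is real, because the groups are closed under conjugation. Thus \eqref{eq:partial} defines a real preconditioner with
\[
n\le G(2m+d)\le\ell+G(d+2)\le\ell+s .
\]

\emph{Accuracy.}
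Let $\mu\ge1$. By \eqref{eq:chi} and \eqref{eq:Psi}, $|f_\zeta(\mu)|\le72\,\ell^2\,3^{-q/2}/|\alpha|$. Hence $\|R(\mu)\|\le288\,\ell^4\,3^{-q/2}/\alpha^2$, which is at most $\eps/3$ for a sufficiently large absolute constant $c_0$. Lemma \ref{lem:alpha}, applied with $\ell'$ blocks, gives $\|E_\alpha(\mu)\|\le\eps/2$. Since $E=E_\alpha+(I-E_\alpha)R$, we obtain $\|E(\mu)\|\le\eps$.

\emph{Amplification.}
Write each numerator in \eqref{eq:partial} as a column times a row of equal norm, and use these as the columns of $V$ and the rows of $W$. Bounding $\|V\|$ and $\|W\|$ by Frobenius norms shows that $K$ is at most the sum of the norms of the numerators.

At a pole $\lambda$ we have $|\chi_{\mathcal G}(\lambda)|\le4^{2m}$, and the numerator of $\Phi$ is at most $2\cdot16^d$. By the separation of the poles,
\[
|\Res_\lambda(\chi_{\mathcal G}\Psi)|\le4^{2m}\,16^d\,\ell^{5(2m+d)}.
\]
All remaining factors, and the number of terms, are at most $(\ell/\eps)^{O(1)}$. This follows from \eqref{eq:chi}, \eqref{eq:Psi}, $|\lambda-\zeta|\ge1/\ell'$ and $\|(\lambda-C_\alpha)^{-1}\|\le\ell'^2/|\alpha|$. Therefore $\log K=O((m+d)L)=O(\ell L^3/s)$.
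\end{proof}

For example, one round of at most $2\ell$ real SPD solves reaches any contraction factor $\eps$, with $\log K=O(\log^3(\ell/\eps))$. The purpose of this construction is to show that Theorem \ref{thm:main} is nearly sharp. Its constants are too large for us to propose it as a practical method.

\section{Conclusions}\label{sec:conclusions}

We have examined whether the complex sub-problems in \cite{TGPW} can be removed by a better transform across the blocks. Real shifts give a contraction factor of $1/\sqrt2$ with almost orthogonal transforms. Under Assumption \ref{ass}, any fixed improvement with $\ell+s$ real shifts costs an amplification factor that is exponential in $\ell/(s+1)$. With exactly $\ell$ real shifts and $\eps\le1/50$, the optimal amplification factor is $(\Theta(1)/\eps)^{(\ell-1)/2}$. With $\ell$ complex shifts, a vanishing contraction factor and subexponential amplification are possible only if the shifts become uniformly distributed on the unit circle.

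Two questions remain open. For fixed $\eps$, the exponents in Theorems \ref{thm:main} and \ref{thm:extra} differ by a factor of order $\log^3\ell$. In addition, our lower bounds concern a single application of the preconditioner to an arbitrary residual. They do not bound the number of outer Chebyshev or Krylov iterations, and we do not know the best rate that such iterations can achieve with well-conditioned real shifts.

\appendix
\section{Extreme eigenvalues of the test problem}\label{sec:app}

The test problem in \cite[Section 5]{TGPW} uses a five-point stencil on an $n_x\times n_x$ grid, with diffusion coefficient $\nu=0.02/(\ell-2)$. With $\vartheta=\pi/(2n_x+2)$, the formulas in \cite[Appendix A]{TGPW} read
\[
\mu_N=1+8\nu(n_x+1)^2\sin^2\vartheta,\qquad\mu_1=1+8\nu(n_x+1)^2\cos^2\vartheta .
\]
Thus $0<\mu_N-1\le2\pi^2\nu<0.4/(\ell-2)\le1/\ell$ for $\ell\ge4$. Among the reported pairs $(\ell,n_x)$, the value of $\mu_1$ is smallest for $(50,100)$, where it exceeds $34$. Assumption \ref{ass} therefore holds for all of them.

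\begin{thebibliography}{99}

\bibitem{AM} M.~S. Agranovich and A.~S. Markus. On spectral properties of elliptic pseudo-differential operators far from self-adjoint ones. \emph{Z. Anal. Anwend.}, 8, 1989.

\bibitem{BBC} Z.-Z. Bai, M.~Benzi, and F.~Chen. On preconditioned MHSS iteration methods for complex symmetric linear systems. \emph{Numer. Algorithms}, 56, 2011.

\bibitem{BKMS} J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. \emph{Comm. Pure Appl. Math.}, 74, 2021.

\bibitem{DH} E.~B. Davies and M.~Hager. Perturbations of Jordan matrices. \emph{J. Approx. Theory}, 156, 2009.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{GHRT} M.~J. Gander, L.~Halpern, J.~Ryan, and T.~T.~B. Tran. A direct solver for time parallelization. In \emph{Domain Decomposition Methods in Science and Engineering XXII}. Springer, 2016.

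\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{LBMP} S.~Leveque, L.~Bergamaschi, \'A.~Mart\'inez, and J.~W. Pearson. Parallel-in-time solver for the all-at-once Runge--Kutta discretization. \emph{SIAM J. Matrix Anal. Appl.}, 45, 2024.

\bibitem{LN} X.-L. Lin and M.~K. Ng. An all-at-once preconditioner for evolutionary partial differential equations. \emph{SIAM J. Sci. Comput.}, 43, 2021.

\bibitem{MR} Y.~Maday and E.~M. R{\o}nquist. Parallelization in time through tensor-product space--time solvers. \emph{C. R. Math. Acad. Sci. Paris}, 346, 2008.

\bibitem{MPW} E.~McDonald, J.~Pestana, and A.~Wathen. Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations. \emph{SIAM J. Sci. Comput.}, 40, 2018.

\bibitem{NS} M.~Neum\"uller and I.~Smears. Time-parallel iterative solvers for parabolic evolution equations. \emph{SIAM J. Sci. Comput.}, 41, 2019.

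\bibitem{Newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.

\bibitem{Osborn} J.~Osborn. Initial guesses for multi-shift solvers. arXiv:0810.1081, 2008.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{RT} L.~Reichel and L.~N. Trefethen. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. \emph{Linear Algebra Appl.}, 162--164, 1992.

\bibitem{TGPW} J.~M. Tabeart, S.~G\"urol, J.~W. Pearson, and A.~T. Weaver. Block alpha-circulant preconditioners for all-at-once diffusion-based covariance operators. arXiv:2506.03947, 2025.

\end{thebibliography}

\end{document}
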